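# Frequent Directions in Minkowski $p$-Norms: Deterministic One-Pass Low-Rank Approximation with Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent Directions reads a matrix once, makes no random choices, and returns a nearly optimal low-rank approximation in the Frobenius norm. We obtain these three properties together in the entrywise $\ell_p$ norm, for every fixed $p\in[1,\infty]$, by allowing extra rank. Given the rows of an $n\times d$ matrix, our algorithms return a subspace whose error is within a factor $1+\varepsilon$ of the best rank-$k$ error. Its dimension $m$ is polynomial in $k$, $1/\varepsilon$ and logarithmic terms. The algorithms run in polynomial time and store $O(md)$ words. Earlier efficient one-pass algorithms for these norms lose a factor polynomial in $k$, even with randomness. For $p=\infty$ some extra rank is unavoidable: at rank $k$, any constant factor needs space exponential in $k$.

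## 1 Introduction

A matrix too large to store can often be replaced by a low-dimensional subspace that lies close to its rows. When error is a sum of squares, Frequent Directions (Liberty, 2013; Ghashami et al., 2016) finds such a subspace in one pass, with relative error $1+\varepsilon$. It is deterministic, so it cannot fail, even when later rows depend on its earlier answers.

Squared error is often the wrong measure. The entrywise $\ell_1$ norm tolerates grossly corrupted entries, while the $\ell_\infty$ norm gives a guarantee for each entry. Cormode, Dickens and Woodruff (2018) set out to extend Frequent Directions to all $p$-norms. For $\ell_1$ low-rank approximation they obtained a deterministic $\mathrm{poly}(k)$-approximation in $n^{\gamma}\mathrm{poly}(d)$ space, for any fixed $\gamma>0$. Their running time is polynomial only for constant $k$. This leaves open whether the *accuracy* of Frequent Directions survives outside the Euclidean norm.

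We show that it does, for every $p$. The earlier method compresses blocks of rows and pays a distortion at each compression. We instead fit each row in the true $p$-norm and summarize the *dual vectors* which certify that the fit cannot be improved. Losses in this summary increase the dimension of the output, but leave the approximation factor alone.

**Summary of Results.** All our algorithms are deterministic, make one pass, run in polynomial time, and achieve factor $1+\varepsilon$ using $O(md)$ words.

| Norm | Output dimension $m$ | Result |
|---|---|---|
| $1\le p\le2$ | $\tilde O(k^{5+p/2}/\varepsilon^{p+2})$ | Theorem 4.1 |
| $2<p<\infty$ | $\tilde O\big((k/\varepsilon)^{O(p)}\big)$ | Theorem 5.1 |
| $p=\infty$ | $\tilde O(k^4/\varepsilon^4)$ | Theorem 6.1 |

**Section 3** gives an inequality that converts dual vectors, each orthogonal only to earlier fits, into a lower bound on the optimal error.

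**Section 4** handles $p\le2$ by running Frequent Directions on the dual vectors, in a Hilbert space whose column weights grow with the stream.

**Section 5** handles $2<p<\infty$ through a deterministic sample of the dual vectors.

**Section 6** handles $p=\infty$, where no row may be neglected. The summary is a list of sparse vectors, and the subspace is built at the end. This section also proves the lower bound for rank exactly $k$.

Proofs are in the Supplementary Material. We have not optimized the exponents, and we do not know whether the dependence on $p$ in the second row can be removed.

**Comparison to Related Work.**

*Streaming algorithms.* Song, Woodruff and Zhong (2017) give a randomized one-pass $\mathrm{poly}(k)\log d$-approximation for $p=1$. Like Cormode et al., they return rank exactly $k$. With $\tilde O(k)$ selected rows, Jiang et al. (2021) obtain a randomized $\tilde O(k^{2/p-1})$-approximation for $p<2$, and Woodruff and Yasuda (2023) give an online selection algorithm. Selecting $\mathrm{poly}(k)$ rows cannot beat the factor $k^{1/2-o(1)}$ for $p=1$ (Song et al., 2017) or $p=\infty$ (Woodruff and Yasuda, 2023). We know of no earlier deterministic polynomial-time streaming algorithm with a constant factor and dimension $\mathrm{poly}(k,\log nd)$ for any $p\ne2$. For $p=\infty$ we know of no randomized one either.

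*Offline algorithms.* The approximation schemes of Ban et al. (2019), Mahankali and Woodruff (2021), and Anderson, Bakshi and Hopkins (2026) take time exponential in $k$. For $1<p<2$, Ban et al. show that a constant factor at rank $k$ needs time $2^{k^{\Omega(1)}}$, assuming the Small Set Expansion and Exponential Time Hypotheses. With extra rank, polynomial time gives the factor $\tilde O(k^{1/p-1/2})$ for $p<2$ (Mahankali and Woodruff, 2021), and $1+\varepsilon$ for $2<p<\infty$ (Woodruff and Yasuda, 2023). The rank in the latter result is also $k^{O(p)}$.

*Techniques.* Refining a crude approximation by an additive-error algorithm is done offline in both of these papers. Moving heavy eigenvectors into the output comes from online PCA (Boutsidis et al., 2015). Section 3 uses the determinant bound on online leverage scores (Cohen et al., 2016). Section 5 uses merge-and-reduce with low-discrepancy halving (see Agarwal et al., 2012).

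Section 6 draws on the perceptron, matrix multiplicative weights (as in Hazan et al., 2012), and the dyadic argument of Rademacher and Menshov. Its last step, from a bounded factorization to low rank, follows Lee and Shraibman (2009) and is derandomized by conditional expectations. Nikolov, Tang and Ullman (2026) maintain exact bounded factorizations online, and our handling of overloaded columns is in the spirit of their work. Our factorization must also separate out unknown noise and fit in space nearly linear in $d$.

## 2 Preliminaries and Notation

The input $A\in\mathbb R^{n\times d}$ has rows $a_1,\dots,a_n$. For matrices, $\|\cdot\|_p$ is the entrywise norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms. The exponent dual to $p$ is $p'$. Powers and quotients of vectors are taken coordinatewise.

For a subspace $F$, let $\mathrm{cost}(F)$ be the $\ell_p$ norm of the vector $(\mathrm{dist}_p(a_t,F))_t$. Its minimum over $\dim F\le k$ is
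$$\mathrm{OPT}=\min_{\mathrm{rank}(A')\le k}\|A-A'\|_p .$$
Fix an optimal subspace $F^*$ and write $a_t=l_t+\xi_t$, where $l_t$ is a nearest point of $F^*$. Then $\|l_t\|_p\le2\|a_t\|_p$.

**$\ell_p$-Low-Rank Approximation Problem:** Given $n$, $k\le d$, $\varepsilon\in(0,1/8]$, a floor $\delta>0$ and a bound $\Lambda\ge\max\{\|A\|_p,\delta\}$, output a subspace $F$ with
$$\mathrm{cost}(F)\le(1+\varepsilon)\mathrm{OPT}+\delta .$$

By rescaling $\varepsilon$ and $\delta$, it suffices to reach $(1+O(\varepsilon))\mathrm{OPT}+O(\delta)$. We may assume $m<d$, since otherwise we return $\mathbb R^d$. Throughout,
$$L=\ln\frac{2nd\Lambda}{\varepsilon\delta},\qquad \kappa=4kL,\qquad K=32\sqrt\kappa\ge100,$$
and $\tilde O$ hides powers of $L$.

**Remark 2.1.** For integer entries of magnitude at most $U$, the floor disappears by a standard argument. Keep the row space exactly while its dimension is below $2k$. If it reaches $2k$, some $2k\times2k$ submatrix has $|\det|\ge1$ and $\sigma_1\le2kU$, hence $\sigma_{k+1}\ge1/(2kU)$. Thus $\mathrm{OPT}\ge1/(4k^2U)$. Taking $\delta=\varepsilon/(4k^2U)$ gives a purely relative guarantee with $L=O(\log(ndU/\varepsilon))$.

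**Fact 1.** There is a procedure $\mathrm{Fit}(a,F)$, using $\mathrm{poly}(d/\varepsilon)$ time and $O(d+d\dim F)$ words, that returns $b\in F$ and $z\perp F$ with
$$\|z\|_{p'}\le1,\qquad \langle z,a\rangle\ge(1-\varepsilon)\|a-b\|_p .$$

This is primal-dual $\ell_p$ regression. Project $a$ onto $F^\perp$ and normalize it, so that the optimum is at least $d^{-1/2}$. Run subgradient descent over the Euclidean ball of radius $O(d/\varepsilon)$ in $F$. Then project the average norming vector onto $F^\perp$ and rescale it. We write $r=a-b$ for the residual and $\rho=\|r\|_p$.

### 2.1 Computation Models

**The Streaming Model.** Rows arrive once, in any order, and may be chosen adaptively. As is usual for Frequent Directions, a word holds a real number, and arithmetic, powers and symmetric eigendecompositions are exact. We do not analyze finite precision. Space bounds include all working memory.

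**The Distributed Model.** If the rows are split among $s$ machines, each can continue from the state of the previous one. This gives the same guarantees with $O(smd)$ words of communication. We do not claim that summaries built independently can be merged without increasing $m$.

## 3 Certifying Error in One Pass

A dual vector computed at time $t$ annihilates earlier fits but says nothing about later ones. We therefore control only one triangle of the matrix of inner products between dual vectors and rows. For a matrix of low rank, one triangle is enough to bound the trace.

**Lemma 3.1.** Let $M$ be an $N\times N$ matrix of rank at most $k$, with $N\le n$ and $\|M\|_F\le e^L$. If $M_{ts}=X_{ts}+Y_{ts}$ whenever $s\le t$, then
$$\operatorname{tr}M\le\varepsilon+\kappa L\|X\|_{\rm op}+\sqrt\kappa\,\|Y\|_F .$$

For finite $p$ we cut the stream into phases, and return the sum of the subspaces built in them.

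**Definition 3.2.** A *phase* with budget $T\ge\delta^p$ divides its rows by $T^{1/p}$. It starts from the zero subspace and only enlarges it. It fits each row $a_t$ to the current subspace, obtaining $b_t,z_t,r_t,\rho_t$, and assigns it a weight $\omega_t\in[0,\rho_t^p]$. The phase ends, and is called *complete*, when the weights sum to $1$.

Inside a phase we use the scaled units. Let $E=(\sum_t\|\xi_t\|_p^p)^{1/p}$ be the error of $F^*$ on the phase. For rows of positive weight let $\eta_t=\|\xi_t\|_p/\rho_t$, so that $\sum_t\omega_t\eta_t^p\le E^p$.

**Fact 2.** Let $I$ be any set of rows of a phase, each of weight at least $\varepsilon/n$. For $s,t\in I$ put $M_{ts}=\sqrt{\omega_t\omega_s}\,\langle z_t,l_s\rangle/\rho_s$. Then Lemma 3.1 applies to $M$, and
$$M_{tt}\ge\omega_t(1-\varepsilon-\eta_t),\qquad M_{ts}=\sqrt{\omega_t\omega_s}\,\frac{\langle z_t,r_s-\xi_s\rangle}{\rho_s}\quad(s\le t).$$

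Indeed, $M$ has rank at most $k$. The bounds $\rho_s\ge\varepsilon/n$ and $\|l_s\|_p\le2\Lambda/\delta$ give $\|M\|_F\le e^L$. The two displayed statements follow from Fact 1 and from $z_t\perp b_s$.

## 4 Low-Rank Approximation for $1\le p\le2$

**Theorem 4.1.** For $1\le p\le2$, a deterministic one-pass polynomial-time algorithm solves the $\ell_p$-Low-Rank Approximation Problem with dimension $m=\tilde O(k^{5+p/2}/\varepsilon^{p+2})$ in $O(md)$ words.

Offline, one would pass to a Euclidean norm by weighting each column according to its share of the error. In a stream these shares keep changing. We therefore represent each column by an interval that lengthens over time.

Let $\alpha=2/p-1$, with the convention $0^0=1$, and let $H=L_2([d]\times(0,1])$. The *shadow* of $g\in H$ is the vector $\bar g\in\mathbb R^d$ with $\bar g_j=\int g(j,u)\,du$.

**Algorithm 1 (weighted directions, parameter $m$).** Keep a subspace $F$, a vector $q\in\mathbb R^d$ and a positive semidefinite operator $\Sigma$ on $H$, all initially zero. The caller may also enlarge $F$.

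An update supplies $z\perp F$ with $\|z\|_{p'}\le1$, and a vector $\pi\ge0$ of mass $\omega=\|\pi\|_1\le1/m$. The masses must total at most $1$.

1. Add $\pi$ to $q$, and put $\tilde z(j,u)=z_j\mathbf 1[u\le q_j^\alpha]$.
2. Add $\omega\,\tilde z\otimes\tilde z$ to $\Sigma$.
3. While $\Sigma$ has an eigenvalue $\lambda\ge1/m$, with unit eigenvector $g$, subtract $\lambda\,g\otimes g$ from $\Sigma$ and add $\bar g$ to $F$.
4. If $\Sigma$ has rank $m$, subtract its least positive eigenvalue from all its positive eigenvalues.

**Lemma 4.2.** Algorithm 1 adds at most $m$ vectors to $F$ and needs $O(md)$ further words. For all $f\in H$,
$$\sum_t\omega_t\langle\tilde z_t,f\rangle^2\le\frac3m\|f\|^2 .$$

A phase runs two copies of Algorithm 1. The first gives a $K$-approximation, and the second refines its residuals. Their subspaces are $F_1,F_2$, and their parameters are
$$m_1=\lceil768\kappa^2L^2\rceil,\qquad m_2=\lceil12k_1^2(K/\varepsilon)^{p+2}\rceil,\qquad\text{where }k_1=k+2m_1+1 .$$

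**Algorithm 2 (one phase).** For each row $a$:

1. Let $(b,z)=\mathrm{Fit}(a,F_1)$. If $\rho=0$, go to the next row.
2. Let $\omega$ be the least of $\rho^p$, $1/m_1$ and the weight left in the phase. Update the first copy with $(z,\ \omega|r/\rho|^p)$.
3. If $\omega<\rho^p$, add $a$ to $F_1$.
4. Otherwise, if $\rho^p>1/m_2$, add $r$ to $F_2$.
5. Otherwise let $(b',z')=\mathrm{Fit}(r,F_2)$, update the second copy with $(z',|r|^p)$, and approximate $a$ by $b+b'$.

Step 3 occurs at most $m_1+1$ times and step 4 at most $m_2$ times. So $\dim F_1\le2m_1+1$ and $\dim F_2\le2m_2$. Only rows that reach step 5 incur error.

**Lemma 4.3.** In a complete phase, $E\ge1/K$.

**Lemma 4.4.** In any phase, the error of Algorithm 2 is at most $(E+2\varepsilon/K)/(1-\varepsilon)$.

Theorem 4.1 follows by doubling the budget after each phase.

## 5 Low-Rank Approximation for $2<p<\infty$

**Theorem 5.1.** For fixed $2<p<\infty$, a deterministic one-pass polynomial-time algorithm solves the $\ell_p$-Low-Rank Approximation Problem with dimension $m=(kL/\varepsilon)^{O(p)}$ in $O(md)$ words.

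Here we make the dual vectors nearly uncorrelated with every unit vector of $\ell_p$, so one stage suffices. The following lemma says which orthogonality conditions achieve this. Let $\beta=1-2/p$, and read $0/0$ as $0$.

**Lemma 5.2.** Let $\|v_1\|_{p'},\dots,\|v_N\|_{p'}\le1$, and put $q_b=\sum_{a\le b}|v_a|^{p'}$. Suppose $v_{b+1}\perp v_a/q_b^\beta$ for all $a\le b<N$. Then, for all $f$,
$$\sum_b|\langle v_b,f\rangle|\le\sqrt3\,N^{1-1/(2p)}\|f\|_p .$$

We can afford these conditions only for a sample of the dual vectors.

**Lemma 5.3.** From a stream of $S2^h$ vectors $z$ in the unit ball of $\ell_{p'}^d$, one can deterministically select $S$, using $O(Shd)$ words and polynomial time, with the following property. For all $\|f\|_p\le1$, the averages of $\langle z,f\rangle^2$ over the stream and over the sample differ by at most $hS^{-1/p}$.

Set $\theta=\varepsilon^2/(4\kappa)$, $h=\lceil\log_2(n/\varepsilon)\rceil$, $S=\lceil(2h/\theta)^p\rceil$ and $N=\lceil(4/\theta)^{2p}\rceil$.

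**Algorithm 3 (one phase).** There are $N$ batches of $S2^h$ slots. Each slot has weight $\tau=1/(NS2^h)$.

1. For each row $a$, let $(b,z)=\mathrm{Fit}(a,F)$. Put copies of $z$ in $\lfloor\rho^p/\tau\rfloor$ slots of the current batch, or in all remaining slots if there are fewer. Feed the copies to Lemma 5.3. The weight of the row is the weight of its slots.
2. When a row fills the $c$-th batch, add that row to $F$. Let $v_{c,1},\dots,v_{c,S}$ be the sample of the batch, and let $q_{c,i}=\sum_{c'\le c}|v_{c',i}|^{p'}$. Add $v_{c',i}/q_{c,i}^\beta$ to $F$ for all $c'\le c$ and $i\le S$.

**Remark 5.4.** Algorithms 2 and 3 are online: they fix the approximation of each row before reading the next.

## 6 $\ell_\infty$-Low-Rank Approximation

**Theorem 6.1.** A deterministic one-pass polynomial-time algorithm solves the $\ell_\infty$-Low-Rank Approximation Problem with dimension $m=\tilde O(k^4/\varepsilon^4)$ in $O(md)$ words.

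We run one copy for each guess $\delta(1+\varepsilon)^i$ of OPT, up to the first guess that is at least $\Lambda$. We describe one copy, scaled so that its guess is $1$. Put
$$k_2=k+25\kappa,\qquad \nu=128hk_2(K+1)^2,\qquad D=(h+1)(1+4h\nu),\qquad \mu=2\varepsilon/D,$$
where $h=O(L)$ is the least positive integer with $2^h>\nu d+1$. A *dyadic interval* is a set of integers $(c2^a,(c+1)2^a]$ with $0\le a<h$.

Every column sits at one of the *levels* $0,\dots,\lfloor\log_2d\rfloor$, initially at level $0$. Each level keeps its own list of sparse vectors $w_1,w_2,\dots$, which implicitly defines
$$C_N=\sum_{s\le N}w_sw_s^T,\qquad Y_N=\Big(I+\frac{C_N}{2h}\Big)^h .$$
For a dyadic interval $J=(a,b]$ let $\Delta_J=Y_b-Y_a$. When the list has length $N$, write $Y=Y_N$. The *load* of column $j$ at this level is $\sum_{J\subseteq(0,N]}\|\Delta_J\mathbf e_j\|_2^2$, summed over dyadic $J$.

**Algorithm 4.** Start with $B=\{0\}$. For each row $a$, compute $\mathrm{Fit}(a,B)$. If $\rho>K$, add $a$ to $B$, and abort if $\dim B>25\kappa$.

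If $\rho\le K$, take the levels $i$ in increasing order, and repeat the following attempt at level $i$ until it succeeds.

1. Set $w=0$ and $s=0$.
2. If $|r_j-(Y^2w)_j|\le1+2\varepsilon$ for every column $j$ at level $i$, the attempt succeeds.
3. Otherwise pick a violating $j$, add $\mu\operatorname{sign}(r_j-(Y^2w)_j)\,\mathbf e_j$ to $w$, and increase $s$ by one. If $\|Yw\|_2^2+2\varepsilon\mu s<1/4$, return to step 2.
4. Otherwise the attempt fails. Append $w$ to the list, and abort if its length exceeds $\nu d/2^i$. Move every column at level $i$ whose load now exceeds $4h\nu$ to level $i+1$.

The successful attempts for row $t$ define a vector $y_t$: its $j$-th entry is $(Y^2w)_j$, taken at the level of column $j$. By construction, $\|r_t-y_t\|_\infty\le1+2\varepsilon$.

The vectors $y_t$ are not stored, and $Y$ may change more than $d$ times, so it is not clear that they lie near one small subspace. They do because $C_N$ only increases. This forces
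$$\|Y_b-Y_a\|_F^2\le\operatorname{tr}Y_b^2-\operatorname{tr}Y_a^2\qquad(a\le b),$$
which bounds the movement of $Y$ at all time scales at once.

**Lemma 6.2.** If $\mathrm{OPT}\le1$, Algorithm 4 does not abort.

**Lemma 6.3.** If Algorithm 4 does not abort, there are vectors $\phi_t,\psi_j$, of dimension $\mathrm{poly}(d\nu)$, with
$$y_t(j)=\langle\phi_t,\psi_j\rangle,\qquad\|\phi_t\|_2^2\le h^3,\qquad\|\psi_j\|_2^2\le10h^3\nu .$$
Each entry of $\psi_j$ is computable from the summary in polynomial time and $O(d)$ extra words.

The output subspace is computed from $B$ and the $\psi_j$ alone. The next result shows that it must be allowed more than $k$ dimensions. The proof adapts the Indexing reduction that Cormode et al. (2018) use for $\ell_\infty$-regression. Agarwal and Sharathkumar (2015) prove a similar bound for Euclidean width.

**Theorem 6.4.** Let $c\ge1$ and $d=k+1$. Any one-pass algorithm that, with probability $2/3$, returns a subspace of dimension at most $k$ and $\ell_\infty$ cost at most $c\cdot\mathrm{OPT}$ uses $\Omega(\min\{n-k,\ e^{k/(1024c^4)}\})$ bits.

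## References

- P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, K. Yi. Mergeable summaries. PODS, 2012.
- P. Agarwal, R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. Algorithmica, 2015.
- P. Anderson, A. Bakshi, S. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.
- F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. Woodruff. A PTAS for $\ell_p$-low rank approximation. SODA, 2019.
- C. Boutsidis, D. Garber, Z. Karnin, E. Liberty. Online principal components analysis. SODA, 2015.
- M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.
- G. Cormode, C. Dickens, D. Woodruff. Leveraging well-conditioned bases: streaming and distributed summaries in Minkowski $p$-norms. ICML, 2018.
- M. Ghashami, E. Liberty, J. Phillips, D. Woodruff. Frequent Directions: simple and deterministic matrix sketching. SIAM J. Comput., 2016.
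- E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.
- S. Jiang, D. Li, I. M. Li, A. Mahankali, D. Woodruff. Streaming and distributed algorithms for robust column subset selection. ICML, 2021.
- I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Comput. Complexity, 1999.
- T. Lee, A. Shraibman. An approximation algorithm for approximation rank. CCC, 2009.
- E. Liberty. Simple and deterministic matrix sketching. KDD, 2013.
- A. Mahankali, D. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. SODA, 2021.
- A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. 2026.
- Z. Song, D. Woodruff, P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. STOC, 2017.
- D. Woodruff, T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. STOC, 2023.

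# Supplementary Material

## A Proofs for Section 3

**Proof of Lemma 3.1.** By the singular value decomposition, $M_{ts}=\langle y_t,x_s\rangle$ for vectors in $\mathbb R^k$ with $\|y_t\|_2\le1$ and $\sum_s\|x_s\|_2^2=\|M\|_F^2$. Let $\lambda=(\varepsilon/N)^2$ and $S_t=\lambda I+\sum_{s\le t}x_sx_s^T$.

Define a lower triangular matrix $P$ by $P_{ts}=x_t^TS_t^{-1}x_s$ for $s\le t$. Let $u_t$ be the $t$-th row of $P$ followed by $\sqrt\lambda\,S_t^{-1}x_t$. For $s\le t$,
$$\langle u_t,u_s\rangle=x_t^TS_t^{-1}\Big(\sum_{s'\le s}x_{s'}x_{s'}^T+\lambda I\Big)S_s^{-1}x_s=P_{ts}.$$
In particular $\|u_t\|_2^2=P_{tt}=1-\det S_{t-1}/\det S_t\le1$. Hence
$$\|P\|_F^2\le\sum_t\|u_t\|_2^2\le\ln\frac{\det S_N}{\det S_0}\le k\ln\Big(1+\frac{e^{2L}}{\lambda}\Big)\le\kappa .$$

By repeated halving, the strict lower triangle splits into $\lceil\log_2N\rceil$ families of rectangles $I\times J$. Within a family, all the index sets are disjoint. The block of $P$ on $I\times J$ has entries $\langle u_t,u_s\rangle$, so its nuclear norm is at most $\frac12\sum_{t\in I\cup J}\|u_t\|_2^2$. Adding the diagonal gives
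$$\|P\|_*\le\kappa\big(1+\tfrac12\lceil\log_2N\rceil\big)\le\kappa L .$$

Finally, $x_t=S_tS_t^{-1}x_t=\sum_{s\le t}P_{ts}x_s+\lambda S_t^{-1}x_t$, and the last term has norm at most $\sqrt\lambda=\varepsilon/N$. Take the inner product with $y_t$ and sum over $t$:
$$\operatorname{tr}M\le\varepsilon+\langle P,X\rangle+\langle P,Y\rangle\le\varepsilon+\|P\|_*\|X\|_{\rm op}+\|P\|_F\|Y\|_F .\qquad\square$$

## B Proofs for Section 4

**Proof of Lemma 4.2.** Since $2/p'+\alpha=1$, Hölder's inequality gives
$$\|\tilde z\|^2=\sum_jz_j^2q_j^\alpha\le\|z\|_{p'}^2\|q\|_1^\alpha\le1 .$$
So the total trace ever added to $\Sigma$ is at most $1$, and step 3 removes at most $m$ eigenvectors. Each has eigenvalue at most $2/m$, because all eigenvalues are below $1/m$ before an update.

Any $g$ in the range of $\Sigma$ is supported on $\{(j,u):u\le q_j^\alpha\}$, and this set only grows. Therefore the current lift and all later lifts satisfy
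$$\langle\tilde z,g\rangle=\langle z,\bar g\rangle. \tag{1}$$
Once $g$ is removed, $\bar g$ lies in $F$. By (1), all later lifts are orthogonal to $g$, and so the range of $\Sigma$ stays orthogonal to $g$. The removed terms and the final $\Sigma$ thus have mutually orthogonal ranges, and their sum has norm at most $2/m$.

A subtraction of norm $\lambda$ in step 4 removes trace $m\lambda$, so these subtractions have total norm at most $1/m$. Together, all these terms sum to $\sum_t\omega_t\tilde z_t\otimes\tilde z_t$, which proves the inequality.

For the implementation, write $\Sigma=\sum_ig_i\otimes g_i$ with fewer than $m$ orthogonal $g_i$, and store only $\|g_i\|$ and $\bar g_i$. By (1), the Gram matrix of the $g_i$ and $\sqrt\omega\,\tilde z$ is computable. Diagonalizing it expresses the new $g_i$ as linear combinations of these vectors. Their shadows are the same combinations of the known shadows. $\square$

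**Proof of Lemma 4.3.** Consider the first copy. Let $q_s$ be the value of $q$ after update $s$, and put $\hat r_s=r_s/\rho_s$. Define
$$g_s(j,u)=\sqrt{\omega_s}\,\frac{\hat r_s(j)}{q_s(j)^\alpha}\,\mathbf 1[u\le q_s(j)^\alpha],$$
taken to be zero where $\hat r_s(j)=0$. We claim that
$$\sum_s\langle g_s,f\rangle^2\le4\|f\|^2\qquad(f\in H). \tag{2}$$

Let $G_j(x)$ be the average over $(0,x]$ of the decreasing rearrangement of $|f(j,\cdot)|$. This function is nonincreasing, and Hardy's inequality states that $\int G_j^2\le4\int f(j,\cdot)^2$. By Cauchy–Schwarz, using $\|\hat r_s\|_p=1$ and $2-p=p\alpha$,
$$\langle g_s,f\rangle^2\le\omega_s\sum_j|\hat r_s(j)|^{2-p}\,G_j(q_s(j)^\alpha)^2=\sum_j\omega_s^{1-\alpha}\pi_s(j)^\alpha\,G_j(q_s(j)^\alpha)^2,$$
where $j$ ranges over the support of $\hat r_s$.

Fix $j$, and place mass $\omega_s^{1-\alpha}\pi_s(j)^\alpha$ at the point $q_s(j)^\alpha$. By Hölder's inequality, the masses up to time $s$ total at most $q_s(j)^\alpha$. So every interval $(0,x]$ receives mass at most $x$. The integral of the nonincreasing function $G_j^2$ against these masses is then at most $\int G_j^2$. Summing over $j$ proves (2).

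Suppose that $E<1/K$. Let $I$ consist of the rows with $\omega_t\ge\varepsilon/n$ and $\eta_t\le4/K$. By Markov's inequality, $I$ has weight at least $1-\varepsilon-1/4\ge5/8$. The matrix of Fact 2 therefore has
$$\operatorname{tr}M\ge\tfrac58\big(\tfrac78-\tfrac4K\big)>\tfrac12 .$$
For $s\le t$ we have $M_{ts}=X_{ts}+Y_{ts}$, where, for all $s,t\in I$,
$$X_{ts}=\sqrt{\omega_t}\,\langle\tilde z_t,g_s\rangle,\qquad Y_{ts}=-\sqrt{\omega_t\omega_s}\,\langle z_t,\xi_s\rangle/\rho_s .$$
Lemma 4.2 and (2) give $\|X\|_{\rm op}\le2\sqrt{3/m_1}\le1/(8\kappa L)$. Also $\|Y\|_F\le4/K=1/(8\sqrt\kappa)$. Lemma 3.1 now gives $\operatorname{tr}M\le3/8$, a contradiction. $\square$

**Proof of Lemma 4.4.** Let $R$ have as its rows the residuals $r_t$ that reach step 5, so that $\omega_t=\|r_t\|_p^p$. In this proof $q_t$ and $\tilde z_t$ refer to the second copy, and $q$ is the final value of $q_t$.

*A dominated comparator.* The matrix $W$ with rows $r_t-\xi_t=l_t-b_t\in F^*+F_1$ has rank at most $k_1$, and $\|R-W\|_p\le E$. Set to zero each row of $W$ whose norm is more than twice that of the same row of $R$. Then do likewise for columns. Neither step increases the rank or the error. Now the numbers $\gamma_{tj}=|W_{tj}/2|^p$ have row sums at most $\omega_t$, column sums at most $q_j$, and total at most $1$. Columns with $q_j=0$ vanish, and we ignore them.

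Let $V_{tj}=W_{tj}/(\omega_tq_j)^{\alpha/2}$. For Euclidean unit vectors $x,y$,
$$\tfrac12|V_{tj}x_ty_j|=\Big(\frac{\gamma_{tj}x_t^2}{\omega_t}\Big)^{\frac\alpha2}\Big(\frac{\gamma_{tj}y_j^2}{q_j}\Big)^{\frac\alpha2}\gamma_{tj}^{\frac{1-\alpha}2}\,(x_t^2y_j^2)^{\frac{1-\alpha}2}.$$
The exponents sum to $1$, and each of the four bases sums to at most $1$ over $(t,j)$. By Hölder's inequality $\|V\|_{\rm op}\le2$, and hence $\|V\|_*\le2k_1$.

*Early entries.* Let $\zeta=(\varepsilon/K)^p$, and define
$$g_t(j,u)=W_{tj}\,(\zeta q_j)^{-\alpha}\,\mathbf 1[u\le(\zeta q_j)^\alpha].$$
Then $\langle\tilde z_t,g_t\rangle=\langle z'_t,W'_t\rangle$, where
$$W'_{tj}=W_{tj}\min\{1,\ (q_t(j)/(\zeta q_j))^\alpha\}.$$
The matrices $W'$ and $W$ differ only where $q_t(j)<\zeta q_j$. On those entries $|R_{tj}|^p$ sums to at most $\zeta$, and convexity gives $|R_{tj}-W'_{tj}|^p\le|R_{tj}|^p+|R_{tj}-W_{tj}|^p$. Thus $\|R-W'\|_p\le E+\zeta^{1/p}$.

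*Duality.* Let $\sigma_t=\langle z'_t,r_t\rangle$, which lies in $[0,\omega_t^{1/p}]$. We have
$$\sigma_t\le\|r_t-W'_t\|_p+|\langle\tilde z_t,g_t\rangle| .$$
Multiply by $\sigma_t^{p-1}$, which is at most $\omega_t^{(1-\alpha)/2}$, and sum over $t$:
$$\|\sigma\|_p^p\le\|\sigma\|_p^{p-1}\|R-W'\|_p+\sum_t\big|\langle\sqrt{\omega_t}\,\tilde z_t,\ \omega_t^{-\alpha/2}g_t\rangle\big| .$$
The vectors $\omega_t^{-\alpha/2}g_t$ are an isometric copy of the rows of $\zeta^{-\alpha/2}V$. By Lemma 4.2 and the duality of spectral and nuclear norms, the last sum is at most $\sqrt{3/m_2}\cdot2k_1\zeta^{-\alpha/2}$. This is at most $\zeta$, because $p(2+\alpha)=p+2$.

If $\|\sigma\|_p\ge\zeta^{1/p}$, dividing by $\|\sigma\|_p^{p-1}$ gives $\|\sigma\|_p\le E+2\zeta^{1/p}$. Otherwise this bound is trivial. By Fact 1, the error of the phase is at most $\|\sigma\|_p/(1-\varepsilon)$. $\square$

**Proof of Theorem 4.1.** Use the budgets $T_i=2^i\delta^p$ for $i\ge0$. Let $E_i$ be the error of $F^*$ on phase $i$ in the original units, so that $\sum_iE_i^p=\mathrm{OPT}^p$.

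By Lemma 4.3, every phase but the last has $T_i\le K^pE_i^p$. Hence there are $O(L)$ phases. The last budget equals $\delta^p$ plus the sum of the others, so
$$\sum_iT_i\le\delta^p+2K^p\,\mathrm{OPT}^p .$$
By Lemma 4.4 and Minkowski's inequality, the total error is at most
$$\frac{\mathrm{OPT}+(2\varepsilon/K)(\sum_iT_i)^{1/p}}{1-\varepsilon}\le(1+O(\varepsilon))\,\mathrm{OPT}+\delta .$$
The dimension is $O(Lm_2)=\tilde O\big(k^4(\sqrt k/\varepsilon)^{p+2}\big)$. Time and space follow from Fact 1 and Lemma 4.2. $\square$

## C Proofs for Section 5

**Proof of Lemma 5.2.** The hypothesis is unchanged if some $v_b$ are negated. So it suffices to bound $\langle y_N,f\rangle$, where $y_b=\sum_{a\le b}v_a$. Let $\Phi_b=\sum_jy_b(j)^2/q_b(j)^\beta$.

Fix $b<N$ and a coordinate. Write $y,q,v$ for the entries of $y_b,q_b,v_{b+1}$ there, and put $q'=q+|v|^{p'}$. We claim that
$$\frac{(y+v)^2}{q'^\beta}-\frac{y^2+2yv}{q^\beta}\le(1+2N^{1/p})\,|v|^{p'}. \tag{3}$$
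Note that $2-p'\beta=p'$ and $1/p'-\beta=1/p$. There are three cases.

- If $q=0$, then $y=0$ and the left side equals $|v|^{p'}$.
- If $q>0$ and $|v|^{p'}\le q$, the left side is at most $v^2/q^\beta\le|v|^{p'}$.
- If $0<q<|v|^{p'}$, it is at most $v^2/q'^\beta+2|yv|/q^\beta$. The first term is at most $|v|^{p'}$. Since $|y|\le N^{1/p}q^{1/p'}$, the second is at most $2N^{1/p}q^{1/p}|v|\le2N^{1/p}|v|^{p'}$.

Sum (3) over the coordinates. The terms $2yv/q^\beta$ sum to zero by hypothesis, so $\Phi_{b+1}-\Phi_b\le3N^{1/p}$. Finally, by Cauchy–Schwarz and Hölder,
$$\langle y_N,f\rangle^2\le\Phi_N\sum_jq_N(j)^\beta f_j^2\le3N^{1+1/p}N^\beta\|f\|_p^2=3N^{2-1/p}\|f\|_p^2 .\qquad\square$$

**Proof of Lemma 5.3.** To halve $2S$ vectors, pair them as $(z_i,z_i')$ and put $U_i=z_iz_i^T-z_i'z_i'^T$. Then $\|U_i\|_{p'}\le2$. Since $p'\le2$, scalars satisfy
$$|x+y|^{p'}+|x-y|^{p'}\le2|x|^{p'}+2|y|^{p'} .$$
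So signs can be chosen greedily with $\|\sum_i\pm U_i\|_{p'}\le2S^{1/p'}$. The norms are evaluated entry by entry, without storing any $d\times d$ matrix.

Keep from each pair the vector indicated by its sign. This changes the average of $zz^T$ by at most $S^{-1/p}$ in entrywise $\ell_{p'}$ norm. Apply this step along a binary tree of height $h$, keeping one buffer per height. The total change is at most $hS^{-1/p}$. Pairing with $ff^T$, whose entrywise $\ell_p$ norm is at most $1$, gives the claim. $\square$

**Proof of Theorem 5.1.** Consider a complete phase. For each $i$, the sequence $v_{1,i},\dots,v_{N,i}$ satisfies the hypothesis of Lemma 5.2, by step 2 of Algorithm 3. So, for $\|f\|_p\le1$,
$$\sum_t\omega_t\langle z_t,f\rangle^2\le hS^{-1/p}+\frac1{NS}\sum_{c,i}|\langle v_{c,i},f\rangle|\le hS^{-1/p}+\sqrt3\,N^{-1/(2p)}\le\theta .$$

Apply Fact 2 to the rows with $\omega_t\ge\varepsilon/n$ and $\eta_t\le1$. For these rows $\|r_s-\xi_s\|_p\le2\rho_s$. The lower triangle of $M$ therefore has squared Frobenius norm at most $4\theta$, and Lemma 3.1 gives $\operatorname{tr}M\le2\varepsilon$.

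On the other hand, each omitted row either has $1-\eta_t<0$ or belongs to a set of total weight at most $\varepsilon$. Hence, by Jensen's inequality,
$$\operatorname{tr}M\ge\sum_t\omega_t(1-\eta_t)-2\varepsilon\ge1-E-2\varepsilon .$$
So a complete phase has $E\ge1-4\varepsilon$.

In any phase, a row is either added to $F$ or has $\rho_t^p\le\omega_t+\tau$. The $p$-th power of the error of the phase is thus at most $1+n\tau\le1+\varepsilon$.

Use the budgets $T_i=\delta^p(1+\varepsilon)^i$. The last one equals $\delta^p$ plus $\varepsilon$ times the sum of the others. In the original units, the $p$-th power of the total error is at most
$$(1+\varepsilon)\sum_iT_i\le(1+\varepsilon)\Big(\delta^p+\frac{(1+\varepsilon)\,\mathrm{OPT}^p}{(1-4\varepsilon)^p}\Big).$$
There are $O(pL/\varepsilon)$ phases. Each adds at most $N^2S+N=(kL/\varepsilon)^{O(p)}$ vectors and processes polynomially many slots. $\square$

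## D Proofs for Section 6

We first collect the properties that hold whatever the guess.

**Lemma D.1.** At each level, the following hold up to and including the last vector appended.

1. Every listed $w$ has $O(D/\varepsilon^2)$ nonzero entries, and $\|Yw\|_2\le1$ for the matrix $Y$ used in its attempt.
2. $\operatorname{tr}Y_N^2\le d+2N$ and $\|C_N\|_{\rm op}\le2h$.
3. $\|Y_b-Y_a\|_F^2\le\operatorname{tr}Y_b^2-\operatorname{tr}Y_a^2$ for $a\le b$.
4. Fewer than $d/2^{i+1}$ columns ever leave level $i$. In particular, none leaves the last level.

**Proof.** All list lengths are less than $2^h$.

(1) The binary expansion of $N$ writes $Y_N$ as $I$ plus at most $h$ matrices $\Delta_J$. A column enters a level with load zero, because no listed vector is supported on it, and it stays only while its load is at most $4h\nu$. So every column at the level has $\|Y\mathbf e_j\|_2^2\le D$.

Before the last step of a failed attempt, $\|Yw\|_2\le1/2$. That step adds at most $\mu\sqrt D\le1/2$. The number of steps is at most $1+1/(8\varepsilon\mu)=O(D/\varepsilon^2)$.

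(2) Let $W=I+C_N/(2h)\succeq I$ and $v=W^{-1/2}w_{N+1}$. By (1), $\|v\|_2\le1$, so $(I+vv^T/(2h))^{2h}\preceq I+2vv^T$. The Lieb–Thirring inequality states that $\operatorname{tr}(W^{1/2}ZW^{1/2})^a\le\operatorname{tr}W^aZ^a$ for positive semidefinite $W,Z$ and $a\ge1$. With $Z=I+vv^T/(2h)$ and $a=2h$, it gives
$$\operatorname{tr}Y_{N+1}^2\le\operatorname{tr}W^{2h}+2w_{N+1}^TW^{2h-1}w_{N+1}\le\operatorname{tr}Y_N^2+2 .$$
All eigenvalues of $Y_N^2$ are at least $1$, so the largest is at most $1+2N\le4^h$. This means $\|C_N\|_{\rm op}\le2h$.

(3) The function $\varphi(x)=(1+x/(2h))^h$ is convex and increasing for $x\ge0$. Let $u$ be a unit eigenvector of $C_a$ with eigenvalue $\lambda$. By Jensen's inequality and $C_b\succeq C_a$,
$$u^TY_bu\ge\varphi(u^TC_bu)\ge\varphi(\lambda).$$
Multiply by $\varphi(\lambda)$ and sum over an eigenbasis. This gives $\operatorname{tr}Y_aY_b\ge\operatorname{tr}Y_a^2$, which is equivalent to (3).

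(4) By (2) and (3), the sum of $\|\Delta_J\|_F^2$ over the dyadic intervals of any one length telescopes to at most $2N$. Columns move only while $N\le\nu d/2^i$. At those times the loads of all $d$ columns total at most $2h\nu d/2^i$. Loads never decrease, and a column that has left has load above $4h\nu$. $\square$

**Proof of Lemma 6.2.** Suppose $N$ rows have been added to $B$. For these rows put $M_{ts}=\langle z_t,l_s\rangle/\rho_s$. This matrix has rank at most $k$, and $\|M\|_F\le2N\Lambda/\delta\le e^L$. For $s<t$ we have $z_t\perp a_s$, so $|M_{ts}|\le1/K$. Also $M_{tt}\in[1/2,2]$. Lemma 3.1 gives
$$N/2\le\varepsilon+2\sqrt{\kappa N}+N/32,$$
which forces $N\le25\kappa$. In particular, $\dim(F^*+B)\le k_2$.

Now consider an attempt on row $t$. The vector $x=r_t-\xi_t$ lies in $F^*+B$, and satisfies $\|x-r_t\|_\infty\le1$ and $\|x\|_\infty\le K+1$. A step on column $j$ with sign $\sigma$ increases $\|Yw\|_2^2$ by
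$$2\mu\sigma(Y^2w)_j+\mu^2\|Y\mathbf e_j\|_2^2\le2\mu(\sigma r_t(j)-1-2\varepsilon)+2\varepsilon\mu\le2\mu\sigma x_j-2\varepsilon\mu .$$
Summing over the steps gives $\|Yw\|_2^2+2\varepsilon\mu s\le2\langle w,x\rangle$. Thus a failed attempt has $\langle w,x\rangle\ge1/8$.

Fix a moment, and let level $i$ have a list of length $N$. By Lemma D.1(4), at most $d_i=d/2^i$ columns have visited this level, and all listed vectors are supported on them. Let $\Pi$ be the orthogonal projection onto the restriction of $F^*+B$ to these columns. The restriction of each $x$ above has Euclidean norm at most $(K+1)\sqrt{d_i}$. Hence
$$\frac{N}{64(K+1)^2d_i}\le\sum_{s\le N}\|\Pi w_s\|_2^2=\operatorname{tr}(\Pi C_N)\le2hk_2 .$$
So $N\le\nu d_i$, and no list causes an abort. $\square$

**Proof of Lemma 6.3.** Let the *clock* be one plus the number of column moves so far. By Lemma D.1(4) it is at most $d$. We record its value at each move.

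The clock values at which column $j$ is at level $i$ form an interval. Partition this interval into a family $\mathcal Q_{ij}$ of at most $2h$ dyadic intervals. Let $N_{ij}$ be the greatest length of the list of level $i$ at which the load of $j$ was at most $4h\nu$. Introduce an extra symbol $J=0$, with $\Delta_0=I$.

Our vectors consist of blocks in $\mathbb R^d$, indexed by triples $(i,Q,J)$. Here $i$ is a level, $Q$ is a dyadic interval of clock values, and $J$ is either $0$ or a dyadic interval of list positions. All blocks are zero except the following.

- The block of $\psi_j$ is $\Delta_J\mathbf e_j$, computed at level $i$, if $Q\in\mathcal Q_{ij}$ and either $J=0$ or $J\subseteq(0,N_{ij}]$.
- Suppose the successful attempt for row $t$ at level $i$ used $Y_N$ and ended with $w$. The block of $\phi_t$ is $Y_Nw$ if $Q$ contains the clock value at the end of row $t$, and $J$ is $0$ or a piece of the binary decomposition of $(0,N]$.

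Exactly one pair $(i,Q)$ can contribute to $\langle\phi_t,\psi_j\rangle$, and its $i$ is the level of $j$ at the end of row $t$. At that level $N\le N_{ij}$. So, summing over $0$ and the pieces $J$ of $(0,N]$,
$$\langle\phi_t,\psi_j\rangle=\Big\langle Y_Nw,\ \sum_J\Delta_J\mathbf e_j\Big\rangle=\langle Y_Nw,Y_N\mathbf e_j\rangle=y_t(j).$$

There are at most $h$ levels, and a successful attempt has $\|Y_Nw\|_2\le1/2$. Therefore
$$\|\phi_t\|_2^2\le h^2(h+1)/4\le h^3,\qquad\|\psi_j\|_2^2\le2h^2(1+4h\nu)\le10h^3\nu .$$
Any $Y_N$ can be applied to a vector by $h$ scans of the list, using $O(d)$ extra words. This gives the loads and the entries of $\psi_j$. $\square$

**Lemma D.2.** Given access to the entries of $\psi_1,\dots,\psi_d\in\mathbb R^R$, each of norm at most $1$, and given $\gamma\in(0,1)$, one can deterministically find $v_1,\dots,v_m\in\mathbb R^d$ with $m=O(\gamma^{-2}\log2d)$ such that, for all $j,j'$,
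$$\Big|\langle\psi_j,\psi_{j'}\rangle-\frac1m\sum_sv_s(j)v_s(j')\Big|\le\gamma .$$
This takes $\mathrm{poly}(dR/\gamma)$ time and $O(md+\log R)$ words.

**Proof.** Draw $g$ from a standard family of $\mathrm{poly}(R)$ four-wise independent sign vectors. Put $X_j=\langle g,\psi_j\rangle$, so that $\mathbb EX_jX_{j'}=\langle\psi_j,\psi_{j'}\rangle$ and $\mathbb EX_j^4\le3$. Let $v(j)=X_j\mathbf 1[X_j^2\le12/\gamma]$. Then
$$|\mathbb E\,v(j)v(j')-\langle\psi_j,\psi_{j'}\rangle|\le\frac\gamma{12}\,\mathbb E\max\{X_j^4,X_{j'}^4\}\le\frac\gamma2 .$$

The centered product $Z_{jj'}=v(j)v(j')-\mathbb E\,v(j)v(j')$ has magnitude at most $24/\gamma$ and variance at most $3$. With $\lambda=\gamma/24$, it follows that $\mathbb Ee^{\pm\lambda Z_{jj'}}\le1+3\lambda^2$.

Choose $v_1,v_2,\dots$ in turn. Each time, search the family to minimize
$$\sum_{j,j',\pm}\exp\Big(\pm\lambda\sum_sZ^{(s)}_{jj'}\Big),$$
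evaluating this sum term by term. After $m$ choices it is at most $2d^2e^{3\lambda^2m}$. For $m=\lceil\lambda^{-2}\ln(2d^2)\rceil$, every average $\frac1m\sum_sZ_{jj'}^{(s)}$ therefore has magnitude at most $4\lambda\le\gamma/2$. $\square$

**Proof of Theorem 6.1.** Take the smallest guess whose copy did not abort. By Lemma 6.2 it exists and is at most $\max\{\delta,(1+\varepsilon)\mathrm{OPT}\}$. Scale it to $1$.

Apply Lemma D.2 to the vectors $\psi_j/\sqrt{10h^3\nu}$, with $\gamma=\varepsilon^2/(10h^6\nu)$. Let $V$ be the span of the output, and return $B+V$.

If $z\perp V$ and $\|z\|_1\le1$, then $\|\sum_jz_j\psi_j\|_2^2\le10h^3\nu\gamma=\varepsilon^2/h^3$. By Lemma 6.3, $|\langle z,y_t\rangle|\le\varepsilon$ for every $t$. By duality, $\mathrm{dist}_\infty(y_t,V)\le\varepsilon$. Every row either lies in $B$, or equals $b_t+r_t$ with $b_t\in B$ and $\|r_t-y_t\|_\infty\le1+2\varepsilon$. Hence $\mathrm{cost}(B+V)\le1+3\varepsilon$ in the scaled units.

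Since $\nu=\tilde O(k^2)$, the dimension is $\tilde O(k^4/\varepsilon^4)$. Each of the $O(L/\varepsilon)$ copies stores $B$, the record of moves, and $O(\nu d)$ vectors with $O(D/\varepsilon^2)$ nonzero entries each. This is $\tilde O(dk^4/\varepsilon^3)$ words in all. Each attempt takes polynomial time, and each copy has $O(\nu d)$ failed attempts over the whole stream. $\square$

**Proof of Theorem 6.4.** Let $\tau=1/(4c)$. By Hoeffding's inequality and a union bound, there is a set $\mathcal S\subseteq\{\pm1\}^k$ of size $\min\{n-k,\lfloor e^{\tau^4k/4}\rfloor\}$ in which distinct vectors have inner product at most $\tau^2k$ in magnitude.

Alice holds $\mathcal T\subseteq\mathcal S$, and streams the rows $(y',0)$ for $y'\in\mathcal T$. Bob holds $y\in\mathcal S$. He continues with the rows $2k(y_j\mathbf e_j-y_1\mathbf e_1)$ for $2\le j\le k$, and the row $\tau\mathbf e_{k+1}$. Zero rows pad the stream to length $n$.

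Bob takes a vector $x$ orthogonal to the output, with $\|x\|_1=1$. The hyperplane $x^\perp$ has cost $\|Ax\|_\infty$, so a correct output gives $\|Ax\|_\infty\le c\cdot\mathrm{OPT}$.

- If $y\notin\mathcal T$, the normal vector $(y/k,0)$ shows that $\mathrm{OPT}\le\tau^2$. Bob's last row then forces $|x_{k+1}|\le c\tau=1/4$.
- If $y\in\mathcal T$, the normal vector $\mathbf e_{k+1}$ shows that $\mathrm{OPT}\le\tau$, so $\|Ax\|_\infty\le1/4$. The numbers $y_jx_j$ for $j\le k$ then differ pairwise by at most $1/(4k)$, and their mean has magnitude at most $1/(4k)$. So $\sum_{j\le k}|x_j|\le1/2$ and $|x_{k+1}|\ge1/2$.

Thus Bob decides whether $y\in\mathcal T$ with probability $2/3$. This is the Indexing problem, which requires $\Omega(|\mathcal S|)$ bits of one-way communication (Kremer et al., 1999). $\square$
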